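# Limiting Densities of Boolean Gossiping Networks: Closed Form or #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks for which interaction rules the long-run fraction of ones in a Boolean gossip network can be computed from the graph. We answer this for every set of binary Boolean functions, used with arbitrary rational probabilities, when edges are selected uniformly from a connected simple graph. There are only two possibilities. In the first, the limit has a closed form in which the graph enters only through its size and, for one family of rules, its bipartition. In the second, computing the limit to a requested number of binary digits is #P-hard. When neither consensus state is absorbing, the second case occurs exactly if the expected update is nonlinear and a meeting correlates two independent nodes at the mean-field density. The proof needs neither reversibility nor a formula for the stationary law. It recovers the number of perfect matchings from a residue in an expansion in inverse node degrees.

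## 1 Introduction

### 1.1 Background

Li, Wu, Qi, Proutiere and Shi [1] introduced Boolean gossip as a probabilistic Boolean network simple enough to be analyzed in terms of its graph. They showed that the graph has almost no influence on whether the process is absorbing. It matters for only nine sets of operations, and then only through the presence of an odd cycle.

The value of the limit is less well understood. For AND and OR operations, [1] expresses it through the inverse of an exponentially large matrix, and then turns to a mean-field approximation. This raises two questions about a general rule. Does the limit ignore the topology, as the absorbing property does? If it does not, can the exponential computation be avoided? We show that a single classification of the rules answers both.

### 1.2 The Model

Let $\mathrm G=(\mathrm V,\mathrm E)$ be a connected simple graph with $n\ge2$ nodes, each holding a value $x_i\in\{0,1\}$. At every step a uniformly random edge $\{i,j\}$ is selected, and
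$$(x_i,x_j)\ \longleftarrow\ (x_i\odot x_j,\ x_j\odot' x_i).$$
The operations $\odot,\odot'$ are independent samples from a fixed rational probability distribution on the sixteen binary Boolean functions. We call this distribution the *rule* and denote its support by $\mathsf C$. Both endpoints may change in one step.

The process depends on the rule only through
$$a=\mathbb P(0\odot0=1),\quad b=\mathbb P(0\odot1=1),\quad c=\mathbb P(1\odot0=0),\quad d=\mathbb P(1\odot1=0).$$
Every rational point of $[0,1]^4$ occurs. Exchanging the values $0$ and $1$ turns $(a,b,c,d)$ into $(d,c,b,a)$.

### 1.3 Limit of the Induced Markov Chain

For an initial state $X_0$, let $\pi$ be the Cesàro limit of the laws of the network state. Put
$$\bar x_i=\mathbb E_\pi x_i,\qquad \bar\delta=\frac1n\sum_i\bar x_i .$$
Equivalently, $\pi$ is the limit law when every edge carries a rate-one Poisson clock. We write $\mathcal L=\sum_{\{i,j\}\in\mathrm E}\mathcal L_{ij}$ for the generator of that chain. Each fixed rule defines a computational problem.

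**DENSITY.** Given $\mathrm G$, $X_0$ and an integer $p$ in unary, output $\bar\delta$ within $2^{-p}$.

The expected change of a node in one meeting is
$$\mathcal L_{ij}x_i=a-(a+c)x_i+(b-a)x_j+Kx_ix_j,\qquad K:=a-b+c-d. \tag{1}$$
Setting $x_i=x_j=\theta$ gives the mean-field drift
$$Q(\theta)=a(1-\theta)^2+(b-c)\theta(1-\theta)-d\theta^2 .$$
Neither consensus state is absorbing precisely when $a,d>0$. In that case $Q$ has a unique zero $\rho\in(0,1)$, and $Q'(\rho)<0$. If two independent Bernoulli$(\rho)$ nodes meet, their means remain $\rho$ and their covariance becomes
$$\Gamma:=a^2(1-\rho)^2+2b(1-c)\rho(1-\rho)+(1-d)^2\rho^2-\rho^2 .$$
We single out two sets of rules:
$$\mathfrak H_1=\{a>0,\ d>0,\ K\Gamma\neq0\},\qquad \mathfrak H_2=\{b=c=0,\ \text{exactly one of } a,d \text{ is } 0\}.$$

### 1.4 Related Work

*Equilibrium models.* The closest earlier results are due to Sinclair and Srivastava [2] and to Schulman, Sinclair and Srivastava [3]. They prove #P-hardness of mean values in the Ising, monomer–dimer and hard-core models. Bulatov and Grohe [4] give a dichotomy for partition functions. These arguments start from an explicit Gibbs measure, and no such description of $\pi$ is available for a general gossip rule.

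*Network dynamics.* Hardness is known for particular processes, including independent cascades [5] and evolutionary games on graphs [6]. Stationary densities of binary-state dynamics are usually studied through approximations [7]. We know of no earlier complexity classification of the limits of all Boolean gossip rules.

*Solvable cases and methods.* The formulas in Section 2 rest on familiar ideas: gambler's ruin for biased voter models [8, 9], linear equations for voter-type means, and invariance of product measures (see [10]). The moment equations in Section 3.3 are a signed dual in the sense of Holley and Stroock [11]; compare the dualities of Sudbury and Lloyd [12]. Those in Section 3.4 adapt the standard hierarchy for random sequential adsorption [13]. Our reductions use interpolation, as is customary in counting complexity. They start from Valiant's theorem that counting perfect matchings is #P-complete [14].

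### 1.5 Contributions and Paper Organization

We prove that DENSITY is #P-hard for every rule in $\mathfrak H_1\cup\mathfrak H_2$, and we give a closed form for every other rule. The hardness results are the main contribution. They use no edge weights, no directed links and no nodes with special behavior.

Section 2 derives the closed forms. Section 3 proves hardness, and Section 4 concludes. An analytic lemma is proved in the Appendix.

## 2 Solvable Boolean Gossiping

### 2.1 Closed Forms

Up to exchanging $0$ and $1$, the following theorem covers every rule outside $\mathfrak H_1\cup\mathfrak H_2$. Put $B=b(1-c)$ and $D=c(1-b)$. Note that $B+D=0$ only if $b=c\in\{0,1\}$.

**Theorem 1.** *Let $X_0$ have $k$ ones.*

*(i) Suppose $a=d=0$. If $B+D>0$, then, with $0^0=1$,*
$$\bar x_i=\sum_{j=0}^{k-1}D^jB^{n-1-j}\Big/\sum_{j=0}^{n-1}D^jB^{n-1-j}.$$
*If $b=c=1$, then $\bar x_i=k/n$. If $b=c=0$, then $\bar x_i=x_i(0)$.*

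*(ii) Suppose $a=0<d$ and $b+c>0$. Then $\bar x_i=0$, unless $b=c=1$, in which case*
$$\bar x_i=\frac{2-d}{2n}\Big(1-\Big(\frac{-d}{2-d}\Big)^k\Big).$$

*(iii) Suppose $a,d>0$ and $K\Gamma=0$. Then $\bar x_i=\rho$, unless $b=c=0$ and $\mathrm G$ is bipartite. In that case, with $\sigma_i=\pm1$ indicating the side of node $i$,*
$$\bar x_i=\frac12+\frac{\sigma_i}{n}\sum_j\sigma_j\Big(x_j(0)-\frac12\Big). \tag{2}$$

*Example 1.* Let OR be used with probability $p_*\in(0,1)$ and AND otherwise. Then $B=p_*^2$ and $D=(1-p_*)^2$. On every connected graph, the matrix entry in [1, Proposition 1] is therefore $(1-(D/B)^k)/(1-(D/B)^n)$, or $k/n$ if $p_*=1/2$.

*Example 2.* The rule $(a,b,c,d)=(\frac15,\frac4{15},0,1)$ is nonlinear and not reversible. It has $\rho=\frac38$ and $\Gamma=0$, so its limiting density is exactly $\frac38$ on every connected graph.

### 2.2 Proof of Theorem 1

(i) A meeting of two disagreeing nodes raises the number of ones with probability $B$ and lowers it with probability $D$. Such meetings continue until consensus. If $B+D>0$, the claim is the gambler's ruin formula. If $b=c=1$, meetings swap values, and $\pi$ is uniform on the states with $k$ ones. If $b=c=0$, nothing moves.

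(ii) An edge in state $11$ can become $00$. If $B+D>0$, an edge in state $01$ can also become $00$, directly or through $11$. The absorbing zero state is then accessible from every state.

If $b=c=1$, the ones move by swaps until at most one is left, and a survivor becomes uniformly distributed. Each decrease in their number is by two with probability $u=d/(2-d)$, and by one otherwise. The probability $f_k$ of leaving a survivor satisfies $f_k=(1-u)f_{k-1}+uf_{k-2}$, with $f_0=0$ and $f_1=1$. Hence $f_k=(1-(-u)^k)/(1+u)$.

(iii) First let $K=0$. By (1), the means $m_i=\mathbb Ex_i-\rho$ satisfy $\dot m=-\mathsf Mm$, where $\mathsf M$ is symmetric and
$$m^{\top}\mathsf Mm=\frac12\sum_{\{i,j\}\in\mathrm E}\big[(a+d)(m_i+m_j)^2+(b+c)(m_i-m_j)^2\big].$$
So $m$ converges to its projection on $\ker\mathsf M$. This kernel is zero unless $b=c=0$ and $\mathrm G$ is bipartite. In that case it is spanned by $\sigma$, and $\rho=1/2$, which gives (2).

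Now let $K\ne0$ and $\Gamma=0$. Every meeting preserves the Bernoulli$(\rho)$ product measure. This measure has full support, so no state is transient and accessibility is symmetric. The transitions $00\leftrightarrow11$ are possible. Some meeting also changes exactly one value, since otherwise $a=d=1$ and $b=c$, which would give $K=0$. Thus the four states of any edge communicate. The chain is irreducible, and $\pi$ is the product measure.

Finally, this second case excludes $b=c=0$, because
$$\Gamma=a(1-\rho)^2(a+d-2)\qquad\text{when } b=c=0, \tag{3}$$
and this vanishes only for $a=d=1$. $\square$

## 3 General Boolean Dynamics

### 3.1 Main Results

Hardness is understood with respect to polynomial-time Turing reductions.

**Theorem 2.** *For every rule in $\mathfrak H_1$, DENSITY is #P-hard, even when $X_0=[1\dots1]$.*

**Theorem 3.** *For every rule in $\mathfrak H_2$, DENSITY is #P-hard, even when $\mathrm G$ is bipartite and $X_0$ is a consensus state.*

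Computing a single $\bar x_i$ is then hard as well. Together with Theorem 1, these results cover all rules. In particular, if $a,d>0$ and $b+c>0$, either the mean-field value $\rho$ is exact on every connected graph, or the true value is #P-hard to compute.

*Example 3.* The nine exceptional sets of [1] have $b=c=0$ and $a,d>0$. On a bipartite graph they are absorbed in a proper two-coloring [1, Theorem 4]. Since $\sum_j\sigma_jx_j$ is a martingale, formula (2) holds there whatever the probabilities. By (3), however, these rules lie in $\mathfrak H_1$ whenever $a\ne d$. For such rules, allowing odd cycles turns a closed form into a #P-hard problem.

*Example 4.* Exactly four of the sixteen deterministic rules lie in $\mathfrak H_1\cup\mathfrak H_2$: NAND, NOR, $x\wedge\neg y$ and $x\vee\neg y$. Started from $[1\dots1]$, the rule $x\wedge\neg y$ builds the random greedy matching of [15], and the remaining ones are the unmatched nodes. So the expected size of that matching is #P-hard to compute on bipartite graphs.

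### 3.2 Key Lemmas

Let $\mathrm G_0$ be a graph without isolated nodes, with node set $U$ of size $2q$ and edge set $W$. Let $\mathrm{pm}$ be its number of perfect matchings.

Define a connected bipartite graph $H$ on $\{r,o\}\cup W\cup U$ as follows. Join $r$ to $o$ and to every $w\in W$, and join each $w$ to its two endpoints in $U$. We also write $H$ for its node set. Give the nodes weights $\nu_v$ that depend on four variables $\nu_r,\nu_o,y,z$, with $\nu_u=y$ on $U$ and $\nu_w=z$ on $W$. Put
$$\nu(A)=\sum_{v\in A}\nu_v,\qquad \Lambda=\nu_r+\nu_o+2qy+qz,\qquad \ell=3q+1 .$$
We write $\operatorname{Res}$ for the residue in the variable $\nu_r$ at $\Lambda=0$.

Call a set *full* if it consists of $r$, $o$, all of $U$, and $q$ elements of $W$. For $A\neq\emptyset$, the function $1/\nu(A)$ has a pole along $\Lambda=0$ exactly when $A$ is full. A full set induces a connected subgraph exactly when its $q$ elements of $W$ cover $U$. There are therefore $\mathrm{pm}$ connected full sets, and each induces a copy of the same tree $T$ with $\ell$ edges.

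For $v\in T$, let
$$g_v=\sum\ \prod_{j=0}^{\ell-1}\frac1{\nu(A_j)}.$$
The sum is over the orderings $v=v_0,\dots,v_\ell$ of $T$ in which every $A_j=\{v_0,\dots,v_j\}$ is connected.

**Lemma 1.** *On the hyperplane $\Lambda=0$,*
$$g_r=\frac{(-1)^\ell}{\nu_o\,y^{2q}(2y+z)^q},\qquad \sum_{v\in T}g_v=q\,g_r,\qquad \sum_{v\in T}\nu_vg_v=-2(\nu_o+qz)\,g_r .$$

*Proof.* We use the weighted form of the classical hook formula. Delete the nodes of a rooted forest one at a time, parents before children, and multiply the reciprocals of the total weights present before each deletion. The sum over all orders equals $\prod_u1/\nu(T_u)$, where $T_u$ consists of $u$ and its descendants. Indeed, by induction, deleting a root $u$ first contributes the fraction $\nu(T_u)/\nu(\text{forest})$ of this product.

On the hyperplane, $\nu(A_j)=-\nu(T\setminus A_j)$. Rooting $T$ at $v$ therefore gives $g_v=(-1)^\ell\prod_{u\ne v}1/\nu(T_u)$, which proves the first formula.

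Moving the root across an edge replaces one subtree by its complement, and so changes the sign. Thus $g_v=g_r$ on the $2q+1$ nodes of $\{r\}\cup U$, and $g_v=-g_r$ on the other $q+1$ nodes. The two sums follow. $\square$

By a *coefficient* of a rational function $\Psi(\nu_r,\nu_o,y,z)$ we mean a number obtained from it by a bounded number of the following operations:

- an invertible integer linear change of variables;
- the substitution $\nu\mapsto N\nu$, with a new variable $N$;
- extraction of one Laurent coefficient in one variable, at an integer or at infinity.

All integers involved are polynomially bounded in $|H|$.

**Lemma 2.** *Let $\Delta$ be a known product of polynomially many factors $\nu(A)+i$, with $A\ne\emptyset$ and $0\le i\le|H|^2$. Suppose $\Delta\Psi$ is a polynomial of degree at most $\deg\Delta$.*

*For any integer $N_0\ge2$, a coefficient of $\Psi$ is a linear combination of polynomially many values of $\Psi$ at integer weights in $[N_0,N_0+\deg\Delta]$. The multipliers are rational, bounded by $N_0^{\mathrm{poly}(|H|)}$, and computable in polynomial time.*

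*Proof.* Lagrange interpolation on this grid recovers $\Delta\Psi$. The operations are linear. Since the number of variables is bounded, they can be applied symbolically to each monomial divided by $\Delta$ in polynomial time. $\square$

### 3.3 Proof of Theorem 2

Put $\phi_i=x_i-\rho$. Expanding in the basis $1,\phi_i,\phi_j,\phi_i\phi_j$, we can write
$$\mathcal L_{ij}\phi_i=s\,(-\phi_i+\eta\phi_j+\kappa\phi_i\phi_j),\qquad
\mathcal L_{ij}(\phi_i\phi_j)=s\,\big(\gamma+\beta\phi_i+\beta\phi_j+(\alpha-2)\phi_i\phi_j\big).$$
Here $s=(a+c)(1-\rho)+(b+d)\rho>0$, and
$$\kappa=K/s\ne0,\qquad \gamma=\Gamma/s\neq0,\qquad \eta=1+Q'(\rho)/s<1 .$$
The values of $\alpha$ and $\beta$ will not matter. We define weighted *moves* of a node set $A$ along an edge $\{i,j\}$.

| Endpoints in $A$ | Move | Weight |
|---|---|---|
| $i$ only | replace $i$ by $j$ | $\eta$ |
| $i$ only | add $j$ (*branching*) | $\kappa$ |
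| both | remove both (*annihilation*) | $\gamma$ |
| both | remove a specified one | $\beta$ |
| both | change nothing | $\alpha$ |

Let $m(A)=\mathbb E_\pi\prod_{i\in A}\phi_i$. On any graph, stationarity of $\pi$ gives
$$\Big(\sum_{i\in A}\deg i\Big)\,m(A)=\sum_{\text{moves }A\to A'}\text{weight}\cdot m(A'). \tag{4}$$

We study the formal solution of (4) on $H$, with the degrees replaced by the weights $\nu_v$. A *history* is a sequence of moves $A_0\to\dots\to A_L=\emptyset$ in $H$. Its value is the product of the weights of its moves, divided by $\prod_{j<L}\nu(A_j)$. Let $h(A;F)$ be the total value of the histories that start at $A$ and use the multiset $F$ of edges. Put
$$h_L(\nu)=\sum_{v\in H}\ \sum_{|F|=L}h(\{v\};F).$$
This rational function is homogeneous of degree $-L$. It can be evaluated by attaching $H$ to large cliques, as we show in the Appendix.

**Lemma 3.** *There is an integer $C_0$, depending only on the rule, with the following property. Given integer weights $\nu_v\ge C_0|H|$ and $L,p\ge1$, one can compute $h_L(\nu)$ within $2^{-p}$ in time polynomial in $\nu(H)+L+p$, using an oracle for DENSITY with $X_0=[1\dots1]$.*

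The next lemma finds the perfect matchings in $h_{2\ell}$. Its constant involves only $\kappa$ and $\gamma$, so it is nonzero throughout $\mathfrak H_1$.

**Lemma 4.** *At $y=1$,*
$$\lim_{z\to-1}\,(1+z)^{2q}\lim_{\nu_o\to\infty}\nu_o\operatorname{Res}h_{2\ell}=(-1)^\ell\,q\,2^q\,\kappa^{4q+1}\gamma^{2q+1}\,\mathrm{pm}.$$

*Proof.* **Step 1: only connected full sets contribute.** Splitting off the first move gives
$$\nu(A)\,h(A;F)=\sum_{\text{moves }A\to A'\text{ along }e\in F}\text{weight}\cdot h(A';F-e). \tag{5}$$
Suppose $(A,F)$ is the union of node-disjoint parts $(A_1,F_1)$ and $(A_2,F_2)$. Then
$$h(A;F)=h(A_1;F_1)\,h(A_2;F_2).$$
This is clear if $A$ or $F$ is empty. Otherwise, by induction on $|F|$, the right side of (5) equals $(\nu(A_1)+\nu(A_2))\,h(A_1;F_1)h(A_2;F_2)$.

Consequently $h(A;F)$ can have a pole along $\Lambda=0$ only if a connected component of $F$ contains a full set. This requires $|F|\ge\ell$. If $|F|=\ell$, then $F$ is a spanning tree of a full set. If $A$ is also full, it must be that same set, because $h(A;F)=0$ when $F$ misses a node of $A$. Such a pole is simple by (5).

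Now split each history counted by $h_{2\ell}$ at its first visit to a full set. Histories with no such visit produce no pole. Neither do the denominators that precede the first visit. Reaching a full set from a singleton takes at least $\ell$ moves, with equality only if all of them are branchings. By the previous paragraph and Lemma 1,
$$\operatorname{Res}h_{2\ell}=\mathrm{pm}\cdot\kappa^\ell\,q\,g_r\cdot\operatorname{Res}h(T;E(T)). \tag{6}$$

**Step 2: separating the branches of $T$.** Fix $\xi=\nu_r+\nu_o$ and let $\nu_o\to\infty$ in $h(T;E(T))$. If $A$ contains exactly one of $r,o$, then $1/\nu(A)$ is a series in $1/\nu_o$ with no constant term. Its coefficients are polynomials in $\xi,y,z$. All other denominators are independent of $\nu_o$. The limit therefore commutes with the residue, and it retains exactly the histories that avoid such sets $A$.

In these histories, $r$ and $o$ stay present until they annihilate each other, and they never return. Every move along an edge $\{r,w\}$ precedes this annihilation and keeps $r$.

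For $\xi,y,z>0$, assign times to the moves by means of the identity
$$\prod_{j<L}\frac1{\nu(A_j)}=\int_{0=t_0<t_1<\dots<t_L}\exp\Big(-\sum_{j<L}\nu(A_j)(t_{j+1}-t_j)\Big)\,\mathrm dt_1\cdots\mathrm dt_L .$$
Once the time $t$ of the move along $\{r,o\}$ is fixed, the sum of these integrals factors over the $q$ branches $\{w,u,u'\}$ of $T$. Hence
$$\lim_{\nu_o\to\infty}h(T;E(T))=\gamma\int_0^\infty \mathrm e^{-\xi t}f(t)^q\,\mathrm dt, \tag{7}$$
where $f(t)$ is the contribution of one branch whose move along $\{r,w\}$ occurs before time $t$.

**Step 3: one branch.** A branch makes three moves. The moves along $\{w,u\}$ and $\{w,u'\}$ must remove $u$ and $u'$, respectively. Let $B_1=\{w,u,u'\}$, $B_2$, $B_3$ be the states of the branch before its three moves. None is empty, since a move along $\{r,w\}$ with $w$ absent would add $w$.

Suppose the move along $\{r,w\}$ is the $j$th. The sets $B_1,\dots,B_j$ contain different numbers of leaves, so their weights are distinct linear forms. Integrating shows that $f(t)$ is a linear combination of the functions $\mathrm e^{-\nu(B)t}$ with $B\subseteq B_1$.

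Let $f_*$ be the coefficient of $\mathrm e^{-(2y+z)t}$. A sequence of three moves contributes to $f_*$ the product of its weights times
$$-\frac1{2y+z}\ \prod_{1<i\le j}\frac1{\nu(B_i)-\nu(B_1)}\ \prod_{j<i\le3}\frac1{\nu(B_i)} .$$
A double pole at $y+z=0$ requires both the factor $i=2$ and the factor $i=3$ to be singular there.

- If $j=1$, then $B_2$ contains both leaves, and its factor is regular.
- If $j=3$, then $B_3=\{w\}$, and its factor is regular.
- If $j=2$, then $B_2$ must be a single leaf, and $B_3$ must consist of that leaf and $w$.

In the last case the moves are an annihilation, a branching from $r$, and a second annihilation. There are two such sequences, so
$$f_*=\frac{2\kappa\gamma^2}{(2y+z)(y+z)^2}+O\Big(\frac1{y+z}\Big).$$
The exponent $2qy+qz$ occurs in $f(t)^q$ with coefficient $f_*^q$. The residue of (7) is thus $\gamma f_*^q$. Substituting this and the value of $g_r$ into (6) proves the lemma. $\square$

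To finish, apply Lemma 2 to $h_{2\ell}$. Take $N_0=C_0|H|$, and let $\Delta$ be the product of the $2\ell$th powers of the polynomially many distinct forms $\nu(A)$. By Lemma 3, we obtain the number in Lemma 4 to any exponential accuracy in polynomial time. The factor multiplying $\mathrm{pm}$ is efficiently computable and has modulus at least $2^{-O(q)}$. Dividing by it and rounding gives $\mathrm{pm}$. This proves Theorem 2. $\square$

### 3.4 Proof of Theorem 3

By symmetry assume $a=b=c=0<d$. Form $\mathrm G$ by attaching $\nu_v$ pendant nodes to each $v\in H$. This graph is connected and bipartite. Start from $[1\dots1]$, and call a node *alive* while its value is $1$.

When an edge rings, each endpoint is independently *hit* with probability $d$. If both endpoints are alive, those that are hit die. On each edge, only the first ring with a hit can have an effect. After a change of time, these rings occur at independent uniform times in $[0,1]$. Each hits a given endpoint with probability $\mu=1/(2-d)>1/2$.

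A pendant node is alive until its own edge rings. So a living $v\in H$ is killed by its pendant nodes at rate $\mu\nu_v/(1-\mu t)$.

For $A\subseteq H$, let $P_A(t)$ be the probability that all of $A$ is alive. Let $e(A)$ count the edges inside $A$, and let $e(v,A)$ count those from $v$ to $A$. An edge with two living endpoints has not yet rung, so
$$P_A'=-\Big(\frac{e(A)}{1-t}+\frac{\mu\nu(A)}{1-\mu t}\Big)P_A-\frac{\mu}{1-t}\sum_{v\in H\setminus A}e(v,A)\,P_{A\cup\{v\}} .$$
Put $\tau=1-\mu t$ and $\psi(\tau)=1-(1-\tau)/\mu=1-t$. Writing $P_A=\psi^{e(A)}\tau^{\nu(A)}Y_A(\tau)$, we obtain
$$Y_A(\tau)=1-\sum_{v\in H\setminus A}e(v,A)\int_\tau^1\psi(\tau')^{e(v,A)-1}\,\tau'^{\,\nu_v}\,Y_{A\cup\{v\}}(\tau')\,\mathrm d\tau'. \tag{8}$$

The two ends of a pendant edge are equally likely to die when it rings. The expected number of dead pendant nodes at $v$ therefore equals the probability that one of them kills $v$, namely
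$$\nu_v\int_{1-\mu}^1\tau^{\nu_v-1}Y_v(\tau)\,\mathrm d\tau .$$
Sum over $v$, iterate (8), and extend the lower limit from $1-\mu$ to $0$. The result is
$$\Psi(\nu)=\sum_{v_0,\dots,v_k}(-1)^k\nu_{v_0}\int_{0<\tau_0<\dots<\tau_k<1}\tau_0^{\nu_{v_0}-1}\prod_{j=1}^ke_j\,\psi(\tau_j)^{e_j-1}\tau_j^{\nu_{v_j}}\ \mathrm d\tau .$$
The sum is over sequences of distinct nodes with $e_j:=e(v_j,A_{j-1})\ge1$, where $A_j=\{v_0,\dots,v_j\}$.

We have $|\psi|\le1$ on $[0,1]$ and $1-\mu<1/2$. Also, a node $v\in H$ survives with probability at most $2^{-\nu_v}$. Hence
$$\big|\,n\bar\delta-\nu(H)+\Psi(\nu)\,\big|\le|H|^{3|H|}\,2^{-\min_v\nu_v}. \tag{9}$$

Expand the powers of $\psi$ and integrate. Each sequence contributes a linear combination of terms
$$\nu_{v_0}\prod_{j=0}^k\frac1{\nu(A_j)+i_j},\qquad j\le i_j\le e(A_j),$$
with integers $i_j$. The factors in each term are distinct, so Lemma 2 applies to $\Psi$. The error in (9) decays exponentially in $N_0$, whereas the multipliers are at most $N_0^{\mathrm{poly}(|H|)}$. A polynomially large $N_0$ therefore yields any coefficient of $\Psi$ to exponential accuracy.

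Let $\Psi_\ell(\nu)$ be the coefficient of $N^{-\ell}$ in the expansion of $\Psi(N\nu)$ at $N=\infty$. Sequences with $k>\ell$ do not contribute to it. Sequences with $k<\ell$ contain no full set and give no pole along $\Lambda=0$. A sequence with $k=\ell$ gives a pole only if it enumerates a copy of $T$, and then every $e_j$ equals $1$. By Lemma 1,
$$\operatorname{Res}\Psi_\ell=(-1)^\ell\,\mathrm{pm}\sum_{v\in T}\nu_vg_v=-\frac{2(\nu_o+qz)}{\nu_o\,y^{2q}(2y+z)^q}\ \mathrm{pm}.$$
At $\nu_o=y=z=1$ this equals $-2(q+1)3^{-q}\,\mathrm{pm}$, from which $\mathrm{pm}$ is recovered by rounding. This proves Theorem 3. $\square$

## 4 Conclusions

We classified the limiting density of Boolean gossip for every rational rule under uniform edge selection. The limit either has a closed form that sees at most the size and the bipartition of the graph, or it is #P-hard to compute.

The hardness concerns exponentially small errors, and it does not exclude efficient approximation to coarser accuracy. Our hard instances also have large and unequal degrees. We leave open whether the same classification holds on regular graphs or on graphs of bounded degree.

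## Appendix. Proof of Lemma 3

All constants depend only on the rule. Put $\mathsf n=\nu(H)$. For $M\ge\mathsf n$, form $\mathrm G_M$ from $H$ and a clique of size $M$. Join each $v\in H$ to $\nu_v-\deg_Hv$ clique nodes, using disjoint sets for different $v$. Then $v$ has degree $\nu_v$.

Let $Z$ be the set of clique nodes used, and let $Y$ be the rest of the clique. Note that $|H|+|Z|\le\mathsf n$. Since $X_0=[1\dots1]$, the law $\pi$ is invariant under permutations of $Y$. For $A\subseteq H\cup Z$, write $m(A,k)$ for the moment of $A$ together with $k$ nodes of $Y$. The oracle approximates
$$\Sigma_M:=\sum_{v\in\mathrm G_M}m(\{v\})=(M+|H|)(\bar\delta-\rho).$$

### A.1 Moments in the Clique

**Lemma 5.** *For each $\varepsilon\in(0,1)$ there is a constant $C$ such that $|m(A,k)|\le2\varepsilon^{2k}$ whenever $k\ge1$ and $M\ge C(\mathsf n+k)$.*

*Proof.* Let $\theta$ be the fraction of ones in the clique, and put $V=M(\theta-\rho)^2$. At most $M^2$ edges meet the clique, and a meeting changes $\theta$ by at most $2/M$. Moreover,
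$$\mathcal L\theta=MQ(\theta)+O(1),\qquad (\theta-\rho)Q(\theta)\le-c_1(\theta-\rho)^2$$
for some $c_1>0$. It follows that $\mathcal LV\le M(O(1)-2c_1V)$.

The jumps of $V$ are at most $4|\theta-\rho|+4/M$. The rate-weighted sum of their squares is thus at most $32(MV+1)$. For a small constant $\lambda>0$ we get
$$\mathcal L\mathrm e^{\lambda V}\le\lambda M\,(O(1)-c_1V)\,\mathrm e^{\lambda V}.$$
The left side has $\pi$-mean zero, so $\mathbb E_\pi\mathrm e^{\lambda V}=O(1)$.

Put $\omega=\varepsilon^2/5$. For large $C$, the event $|\sum_{v\in Y}\phi_v|\le\omega|Y|$ therefore fails with probability at most $\varepsilon^{2k}$. We may also assume $k\le\omega^2|Y|$.

Let $S_k$ be the $k$th elementary symmetric polynomial of $(\phi_v)_{v\in Y}$. By symmetry, $|m(A,k)|\le\mathbb E_\pi|S_k|/\binom{|Y|}k$, and the ratio under the expectation is at most $1$. On the event above, the inequality $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ gives
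$$\Big|\prod_{v\in Y}(1+t\phi_v)\Big|\le\mathrm e^{3k/2}\qquad\text{for complex } t \text{ with } |t|=\frac k{\omega|Y|}.$$
Cauchy's estimate yields $|S_k|\le(5\omega)^k(|Y|/k)^k\le\varepsilon^{2k}\binom{|Y|}k$. $\square$

### A.2 Dependence on the Clique Size

**Lemma 6.** *There are integers $C_0,C$ with the following property. Suppose all $\nu_v\ge C_0|H|$. Then $|h_L(\nu)|\le|H|2^{-L}$. For every $k_0\ge\mathsf n$ there is also a function $\Phi$, analytic on $|\zeta|\le1/R$ with $R=Ck_0^2$, such that $|\Phi|\le3R$ and*
$$\Phi(0)=\frac{\kappa\gamma}{2(1-\eta)^2}+\sum_{L\ge1}h_L(\nu),\qquad |\Sigma_M-\Phi(1/M)|\le MC^{\mathsf n}2^{-k_0}\quad(M\ge R).$$

*Proof.* Let $k\le k_0$, $j=|A\cap Z|$ and $\zeta=1/M$. The degree sum in (4) is $\nu(A\cap H)+(j+k)M-k$. Each clique node of the set has $M-|Z|-k$ neighbors in $Y$ outside the set. All other moves use one of $O(k_0^2)$ edges.

For $j+k\ge1$, dividing (4) by $M$ therefore gives
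$$\big(j+(1-\eta)k\big)m(A,k)=\eta\sum_{v\in A\cap Z}m(A\setminus\{v\},k+1)+\kappa(j+k)\,m(A,k+1)+\zeta\,\mathcal Rm(A,k). \tag{10}$$
The matrix $\mathcal R$ is independent of $M$ and has absolute row sums $O(k_0^2)$. Its off-diagonal entries correspond to single moves.

For $j=k=0$ and $A\ne\emptyset$, the degree sum is $\nu(A)\ge C_0|A||H|$. The moves use at most $|A||H|$ edges of $H$ and at most $\nu(A)$ edges to $Z$. A move of the latter kind raises $j$ to $1$.

Put $\tilde m(A,k)=\varepsilon^{-j-2k}m(A,k)$, and divide each equation by the coefficient on its left. The system becomes $\tilde m=\mathsf T_\zeta\tilde m$, with boundary values $\tilde m(\emptyset,0)=1$ and $\tilde m(\cdot,k_0+1)$. Since $\eta<1$, the absolute row sums of $\mathsf T_\zeta$ are
$$O(\varepsilon)+O(1/C_0)+O(\varepsilon^{-4}k_0^2|\zeta|).$$
Choose $\varepsilon$, $C_0$ and then $C$ so that these sums are at most $1/2$ for all complex $|\zeta|\le1/R$. Restricting to moves inside $H$ gives the bound on $h_L$.

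Let $u_\zeta$ solve the same system with the values at level $k_0+1$ replaced by zero. By the Neumann series, $u_\zeta$ is analytic in $\zeta$ and bounded by $1$. By Lemma 5, after enlarging $C$, the replaced values are at most $2\varepsilon^{-\mathsf n}$ in modulus. A move raises $k$ by at most one, so
$$|\tilde m(A,k)-u_{1/M}(A,k)|\le2^{1-k_0}\varepsilon^{-\mathsf n}\qquad(k\le1).$$
The required approximation therefore holds for
$$\Phi(\zeta)=\sum_{v\in H}u_\zeta(\{v\},0)+\varepsilon\sum_{v\in Z}u_\zeta(\{v\},0)+(\zeta^{-1}-|Z|)\,\varepsilon^2u_\zeta(\emptyset,1).$$

At $\zeta=0$, the truncated equations (10) form a closed homogeneous contraction. Thus $u_0$ vanishes whenever $j+k\ge1$. Hence $\Phi$ is analytic at $0$, and the maximum principle gives $|\Phi|\le3R$. The remaining equations involve only $H$, and their Neumann series gives $\sum_{v\in H}u_0(\{v\},0)=\sum_Lh_L(\nu)$.

Finally, put $m_k'=\varepsilon^{2k}\partial_\zeta u_\zeta(\emptyset,k)|_{\zeta=0}$. A move from $(\emptyset,k)$ stays inside the clique, and it reaches the empty set only by annihilation with $k=2$. Differentiating (10) gives
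$$(1-\eta)k\,m_k'=\kappa k\,m_{k+1}'+\gamma\mathbf 1_{\{k=2\}},\qquad m_{k_0+1}'=0 .$$
So $m_1'=\kappa\gamma/(2(1-\eta)^2)$, which is the remaining term of $\Phi(0)$. $\square$

### A.3 Completion of the Proof

We use a standard extrapolation estimate. Let $\Phi$ be analytic and bounded by $B_0$ on $|\zeta|\le1/R$, and let $J>\max(L,1)$. Suppose its values at the points $1/(iRJ^4)$, $1\le i\le J$, are known within $\epsilon$. Then the interpolating polynomial gives the Taylor coefficient of $\zeta^L$ with error at most
$$(RJ^4)^L\big(J^{3J}\epsilon+2B_0J^{-J}\big). \tag{11}$$
To see this, rescale the points to $1/i$. The Taylor remainder after degree $J-1$ is at most $2B_0J^{-4J}$ at each point. The points are $J^{-2}$-separated, so the coefficients of all the Lagrange basis polynomials have absolute sum at most $J^{3J}$.

First apply (11) to the function in Lemma 6, with $L=0$ and $k_0=J^2$. Take $J$ to be a large constant multiple of $p+\mathsf n$. Oracle calls on graphs $\mathrm G_M$ with $M\le CJ^9$ then give $\Phi(0)$ within $2^{-p}$, in time polynomial in $p+\mathsf n$.

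Next consider the function
$$\zeta\ \longmapsto\ \frac{\kappa\gamma}{2(1-\eta)^2}+\sum_{L\ge1}h_L(\nu)\,\zeta^L .$$
It is analytic and $O(|H|)$ on $|\zeta|\le1$. By homogeneity, its value at $1/N$ is the number just computed for the weights $N\nu$. A second application of (11), with $R=1$ and $J$ polynomial in $p+L+|H|$, gives $h_L(\nu)$ within $2^{-p}$. $\square$
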